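# SPECTRAL CLUSTERING WITH GENERAL KERNELS AND NONPARAMETRIC HIGH DIMENSIONAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the spectrum of a random kernel matrix when the sampling noise is as large as the signal, with no parametric model for the data or the kernel. One fixed point equation, built from the population integral operator, gives the eigenvalue distribution, spectral gaps, the exact number of eigenvalues between these gaps, and the alignment of the eigenvectors with the classes. Apart from boundedness, we require only that the entries and the correlations between rows be $o(1/\log n)$, and this rate cannot be relaxed. The equation shows that isolated eigenvectors generally estimate a distorted version of the population eigenfunctions. We give a diagonal correction, computed from the matrix alone, that removes the distortion, and we determine its accuracy.

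***Index Terms*—** Spectral clustering, kernel random matrices, nonparametric mixtures, exact separation, Poisson chaos

## 1. INTRODUCTION

Kernel spectral clustering has two separate theories. The nonparametric one allows general data, but treats the sampling noise as a small perturbation of an integral operator [1, 2]. Random matrix theory gives exact answers when the noise is not small, but proceeds model by model. Smooth kernels were linearized in [3], and Gaussian mixtures were analyzed in [4] and, for inner product kernels, by Kusmenko and Couillet [5]. The latter close with the expectation that their results extend to nonparametric models.

Exact results are now available for nonlinear kernels on vectors with independent coordinates [6–9], for XOR mixtures [10], for smooth kernels on concentrated vectors [11], and for features whose quadratic forms concentrate [12]. For general kernels and data, the bounds of [13] control the norm up to logarithmic factors.

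This article gives an exact theory at the nonparametric level of generality. The kernel may be indefinite and discontinuous, and the sample space needs no coordinates or symmetry. Theorems 1–3 locate the spectrum, give a deterministic equivalent of the resolvent, and extend the exact separation theorem of Bai and Silverstein [14] to kernel matrices. The class-dependent diagonal term found in [5] suggests treating the diagonal as a free parameter. This drives the proof of Theorem 3 and leads to the corrected algorithm of Theorem 4.

Our equation is of the operator-valued semicircular type studied in [15]. Scalar versions appear heuristically in physics [16]. Comparison with a free model is the theme of [17], and operators on Fock spaces were recently used for matrix concentration in [18]. We work on the Fock space of a Poisson sample, with a factorization of the kind that underlies Lehner's norm formula [19].

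*Notation:* All objects may depend on $n$, except constants such as $b,c,C,\delta$. A sequence is *negligible* if it is $O(n^{-D})$ for every $D$, and a set is negligible if its probability is. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. "$Z=o(1)$ w.o.p." means that $|Z|\le\delta$ w.o.p. for every $\delta>0$. Since our results hold for arbitrary sequences of models, they are uniform in any parameter for which their hypotheses are uniform.

## 2. SYSTEM MODEL

Let $x_1,\dots,x_n$ be independent with law $\mu$ on a standard Borel space. A point may include a class label. Given a real symmetric measurable kernel $k$ and a real measurable function $d$, set
$$K_{ij}=k(x_i,x_j)\quad(i\ne j),\qquad K_{ii}=d(x_i).$$
Put $\nu=n\mu$. Inner products and norms of functions are taken in $L^2(\nu)$, where functions also act as multiplication operators. With $k_x=k(x,\cdot)$, define
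$$T\phi(x)=\langle k_x,\phi\rangle,\qquad \mathcal S[B](x)=\langle k_x,Bk_x\rangle. \tag{1}$$
The compact operator $T$ carries the signal, and $\|k_x\|$ measures the noise in the row of $x$. The following is assumed throughout.

**Assumption 1.** *There are a constant $b\ge1$ and a sequence $\epsilon=o(1/\log n)$ such that*

*(i) $|k|$, $|d|$, $\|k_x\|$ and $\|T\|$ are everywhere at most $b$;*

*(ii) $\mathbb P(|k(x_1,x_2)|>\epsilon)$ and $\sup_{\|B\|\le1}\mathbb P(|\langle k_{x_1},Bk_{x_2}\rangle|>\epsilon)$ are negligible.*

Here are two ways to check it.

**Lemma 1.** *(a) Condition (ii) holds if $k(x_1,x_2)$ and $\langle k_{x_1},k_{x_2}\rangle$ have $L^r$ norms $o(1/\log n)$ for $r=2\lceil\log n\rceil$.*

*(b) Let $\mu$ be a mixture on $\mathbb R^p$ with weights bounded below, whose classes satisfy a Poincaré inequality with bounded constant. Let $|k|,|d|,\|k_x\|$ be bounded, with $|k|=o(1/\log n)$ off a negligible set. If $\|k_x-k_{x'}\|\le C\|x-x'\|/\sqrt n$ and the mean of $k$ on each pair of classes is $O(1/n)$, then Assumption 1 holds.*

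For $p\asymp n$ and $\|\mathbb E xx^T\|=O(1)$, part (b) covers the kernel $k=(f(x^Tx'/p)-f(0))/f'(0)$ of [5], once the Gaussian classes are restricted to $\|x\|^2\le Cp$. It also covers $k=n^{-1/2}f(x^Tx'/\sqrt p)$ for every bounded Lipschitz $f$ meeting the condition on the class means. The classes may then be non-Gaussian, with unrelated covariances.

Call a real function $\phi$ *flat* if $\|\phi\|+\sup|\phi|=O(1)$ and $\phi^2=o(1/\log n)$ uniformly off a negligible set. The following are flat:

- class indicators divided by $\sqrt n$;
- the rows $k_x$, uniformly for $x$ off a negligible set;
- $T\psi$ whenever $\|\psi\|=O(1)$, by (ii) with $B\propto\psi\psi^*$.

In particular, unit eigenfunctions of $T$ are flat if their eigenvalues stay away from zero. Write $\boldsymbol\phi=(\phi(x_i))_{i\le n}$. For flat $\phi,\psi$, Bernstein's inequality gives
$$\boldsymbol\phi^T\boldsymbol\psi=\langle\phi,\psi\rangle+o(1)\quad\text{w.o.p.} \tag{2}$$

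Normalized Laplacians reduce to $K$. Let $A=a_0\mathbb 1\mathbb 1^T+a_1K$, with $a_0>0$ and $0\neq a_1/a_0=O(\sqrt n)$, and let $D=\operatorname{diag}(A\mathbb 1)$. Put $e=n^{-1/2}$ and $P=I-\boldsymbol e\boldsymbol e^T$. The matrix studied in [5] has the form
$$L'=\frac{na_0}{a_1}D^{-1/2}\Big(A-\frac{A\mathbb 1\mathbb 1^TA}{\mathbb 1^TA\mathbb 1}\Big)D^{-1/2}.$$
We will see that $\|K\|=O(1)$ w.o.p. The bracket is a Schur complement, equal to $a_1(PKP+o(1))$. By (2) for $k_{x_i}$ and $e$, and the flatness of $Te$, we have $D=na_0(I+o(1))$. Hence $\|L'-PKP\|=o(1)$ w.o.p.

## 3. MAIN RESULTS

The spectrum of $K$ is governed by the system
$$M(z)=\Big(\frac1{g(z)}+T\Big)^{-1},\qquad \frac1{g(z)}=d-z-\mathcal S[M(z)], \tag{3}$$
in which $g(z)$ is a function on the sample space.

**Lemma 2.** *System (3) has a unique solution analytic in $\operatorname{Im}z>0$ with $\|M(z)\|\le1/\operatorname{Im}z$. It has the form*
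$$M(z)=\int\frac{V(d\lambda)}{\lambda-z},\qquad g(z)(x)=\int\frac{\sigma_x(d\lambda)}{\lambda-z},$$
*where $V$ is a positive operator-valued measure of mass $I$ and the $\sigma_x$ are probability measures. The closure $\Sigma$ of the union of their supports lies in $[-5b,5b]$.*

It is useful to allow approximate solutions.

**Definition.** A *stable solution* at a real $\rho=O(1)$ is a pair of real functions $(g,w)$ such that $w\ge1$, the quantities $g$, $1/g$, $w$ and $M=(1/g+T)^{-1}$ are uniformly bounded, and
$$1/g=d-\rho-\mathcal S[M]+o(1),\qquad 1+\mathcal S[MwM]\le w+o(1) \tag{4}$$
uniformly off a negligible set. It is *tight* if the second relation is an equality.

If $\operatorname{dist}(\rho,\Sigma)\ge\delta$, then $g(\rho)$ and $w=1+\mathcal S[M'(\rho)]$ form a tight stable solution. Indeed, Lemma 2 gives the bounds, and differentiating (3) gives $M'=MwM$.

**Theorem 1.** *If there is a stable solution at $\rho$, then w.o.p. $K$ has no eigenvalue in $[\rho-c,\rho+c]$. The constant $c>0$ depends only on the bounds for $\|M\|$, $|g|$ and $w$. Moreover, for every $\delta>0$,*
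$$\operatorname{spec}K\subset\Sigma+[-\delta,\delta]\quad\text{w.o.p.}$$

**Theorem 2.** *Let $(g,w)$ be a stable solution at $\rho$, let $Q=(K-\rho)^{-1}$, and let $\phi,\psi$ be flat. Then w.o.p.*
$$\boldsymbol\phi^TQ\boldsymbol\psi=\langle\phi,M\psi\rangle+o(1),\qquad \max_i|Q_{ii}-g(x_i)|=o(1). \tag{5}$$
*For uniformly bounded and uniformly Lipschitz $F$, w.o.p.*
$$\boldsymbol\phi^TF(K)\boldsymbol\psi=\int F\,d\langle\phi,V\psi\rangle+o(1),\qquad \max_i\Big|F(K)_{ii}-\int F\,d\sigma_{x_i}\Big|=o(1). \tag{6}$$

Thus the eigenvalue distribution is asymptotically $\int\sigma_x\,\mu(dx)$. Taking $F=1$ on an isolated part of $\Sigma$ and $F=0$ on the rest gives the alignment of the corresponding eigenspace with the classes.

To count eigenvalues, let $\operatorname{sf}(g,T)$ be the net number of eigenvalues of $1/g+\theta T$ that cross zero upwards as $\theta$ goes from $0$ to $1$. This is the spectral flow of the path. It is unchanged by norm-continuous deformations through self-adjoint Fredholm paths with invertible endpoints [20]. If $g<0$, it is the number of positive eigenvalues of $1/g+T$.

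**Theorem 3.** *If $(g,w)$ is a stable solution at $\rho$, then w.o.p. the number of eigenvalues of $K$ above $\rho$ is exactly*
$$\#\{i:g(x_i)>0\}+\operatorname{sf}(g,T).$$

These results pass to the Laplacian wherever $\langle e,Me\rangle$ stays away from zero. On $\boldsymbol e^\perp$ the resolvent of $PKP$ is $Q-Q\boldsymbol e\boldsymbol e^TQ/(\boldsymbol e^TQ\boldsymbol e)$. The count drops by one if $\boldsymbol e^TQ\boldsymbol e>0$ and is unchanged otherwise.

For a single eigenvector we obtain an explicit formula. A superscript $0$ refers to the kernel $k^0$.

**Corollary 1.** *Let $k=k^0+t\,\phi\otimes\phi$, with $t$ bounded and $\phi$ flat. Let $(g,w)$ be a tight stable solution for $(k^0,d)$ at $\rho$, and suppose that a unit function $\psi$ satisfies*
$$T\psi=-\psi/g. \tag{7}$$
*Then, for some $c>0$, w.o.p. $K$ has exactly one eigenvalue within $c$ of $\rho$, and it equals $\rho+o(1)$. With a suitable sign, its unit eigenvector $u$ satisfies, for each flat $h$,*
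$$\boldsymbol h^Tu=\frac{\langle h,\psi\rangle}{\langle\psi,w\psi\rangle^{1/2}}+o(1)\quad\text{w.o.p.}$$

The eigenvector therefore estimates a solution of (7). This is an eigenfunction of $T$ only if $g$ is constant on its support. Uneven noise changes the direction of the estimate as well as its accuracy.

The distortion can be removed without knowing $\mu$. Take $d=0$, put $W_1=K$, and for $m\ge2$ split
$$KW_{m-1}-\sum_{j=2}^{m-1}D_jW_{m-j}=D_m+W_m \tag{8}$$
into its diagonal part $D_m$ and off-diagonal part $W_m$. Set
$$H_J(s)=K-\sum_{j=2}^Js^{1-j}D_j.$$
Let $\hat t$ be the largest $s>0$ with $\lambda_{\max}(H_J(s))=s$, and let $\hat u$ be a unit top eigenvector of $H_J(\hat t)$.

For $J=2$ this is a dense form of the Bethe Hessian [21], and a related correction for independent noise is studied in [22]. The higher terms account for dependence between entries. They prescribe the diagonal of an inverse, as in the adaptive TAP method [23].

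**Theorem 4.** *Let $T\phi=t\phi$ with $\|\phi\|=1$, put $k^0=k-t\,\phi\otimes\phi$, and assume $\|T^0\|\le t-\delta_0$ for a constant $\delta_0>0$. Define $M_s=(T^0-s)^{-1}$ and $R_sw=\mathcal S^0[M_swM_s]$, and suppose that*
$$w_s:=\sum_{j\ge0}R_s^j1\le C\qquad\text{for all }s\ge t. \tag{9}$$
*For every $\delta>0$ and every sufficiently large fixed $J$, we have $|\hat t-t|\le\delta$ w.o.p. With a suitable sign of $\hat u$, for each flat $h$ with $\|h\|\le1$,*
$$\Big|\boldsymbol h^T\hat u-\frac{\langle h,\phi\rangle}{\langle\phi,w_t\phi\rangle^{1/2}}\Big|\le\delta\quad\text{w.o.p.}$$

Condition (9) at $s=t$ is inherent in the problem. Suppose that, for some diagonal, an exact solution outside $\Sigma^0$ satisfies (7) with $\psi=\phi\ne0$ almost everywhere. Then $g=-1/t$ and $w=1+R_tw$, so $w_t\le w$.

## 4. SPECIAL CASES

**Even noise.** Suppose that $d$ and each $\mathcal S[T^j]$, $j\ge0$, are constant up to $o(1)$ off a negligible set. Let $t$ be a simple eigenvalue of $T$, separated from zero and from the other eigenvalues $t_j$, and let $k^0$ omit it. Polynomial approximation and averaging over $x$ give
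$$\mathcal S^0[F(T^0)]=\frac1n\sum_jt_j^2F(t_j)+o(1).$$
Define
$$\rho=d+t+\frac1n\sum_j\frac{t_j^2}{t-t_j},\qquad \alpha^2=1-\frac1n\sum_j\frac{t_j^2}{(t-t_j)^2}. \tag{10}$$
If $\alpha^2\ge\delta$, then $(-1/t,\alpha^{-2})$ is a tight stable solution. By Corollary 1, $K$ has an isolated eigenvalue $\rho+o(1)$ whose eigenvector has cosine $\alpha+o(1)$ with the population eigenfunction.

**The example of [5].** Let $x\sim\mathcal N(ym,I+y\Delta)$ with uniform $y=\pm1$, $\operatorname{tr}\Delta=0$, $\|m\|\asymp1$ and $p/n=c_0$. Put $\gamma=f''(0)/(2f'(0))$ and $\tau=\operatorname{tr}\Delta^2/p$.

In the Taylor expansion of $k$, the remainder contributes $o(1)$ to $T$ in Hilbert–Schmidt norm. The quadratic term may be replaced by its mean given the labels, because $x\otimes x$ has bounded conditional covariance. Thus, up to $o(1)$ in norm, $T$ has kernel $(x^Tx'+\gamma+\gamma\tau yy')/p$. The noise is even. The nonzero eigenvalues of this operator, multiplied by $c_0$, are $1$ with multiplicity $p-1$, then $\gamma$, and the roots of
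$$\theta^2-(1+\|m\|^2+\gamma\tau)\theta+\gamma\tau=0.$$
With $\theta=-1/g_0$, this is equation (27) of [5]. Formula (10) becomes
$$\rho=d+\frac{\theta}{c_0}+\frac1{\theta-1},\qquad \alpha^2=1-\frac{c_0}{(\theta-1)^2}.$$
For the sigmoid experiment there, we get $\rho\approx4.79$ and squared cosine $0.733$ with the labels. Under the Gaussian fluctuation hypothesis of [5], the error rate is then $0.049$. The predictions reported there are $4.80$ and $0.049$.

**Uneven noise.** Take two groups with no affinity between them. On the first, let the kernel have operator norm $o(1)$ and $\|k_x\|=\beta$. On the second, let it be $t\,\phi\otimes\phi$. The first group has a semicircular spectrum of radius $2\beta$, so the top eigenvector of $K$ misses $\phi$ entirely when $t<2\beta$. Condition (9) holds as soon as $t>\beta$.

**Sharpness of Assumption 1.** Fix any $C>0$. Let $\mu$ be uniform on $m=\lfloor n/(C\log n)\rfloor$ points, with $k(x,y)=(m/n)1_{x=y}$ and $d=m/n$. Conditions (i) and (ii) hold with $\epsilon=1/(C\log n)$. Since $T=I$ and $\|k_x\|\to0$, the set $\Sigma$ shrinks to $\{0,1\}$. However, $\|K\|$ is the largest occupation number divided by its mean, which stays above $1+c$. Thus $o(1/\log n)$ cannot be replaced by a small multiple of $1/\log n$.

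Nor can the condition on rows be dropped. Let $\mu$ be uniform on $n$ points, let $\sqrt n\,k$ be a symmetric Hadamard matrix, and let $d(x)=k(x,x)$. In the limit, (3) reads $z=s^3/(s^2-1)$ with $s=-1/g$, which allows no atom at zero. Yet repeated sample points give $K$ a positive proportion of zero eigenvalues.

## 5. PROOFS

### 5.1. Proofs of Lemmas 1 and 2

For Lemma 1(a), put $v=\mathbb E\,k_{x_1}^{\otimes r}$. If $\|B\|\le1$, then
$$\mathbb E\langle k_{x_1},Bk_{x_2}\rangle^r=\langle v,B^{\otimes r}v\rangle\le\|v\|^2=\mathbb E\langle k_{x_1},k_{x_2}\rangle^r.$$
Apply Markov's inequality, with $\epsilon$ exceeding both $L^r$ norms by a factor that tends slowly to infinity.

For (b), let $\mathcal E$ be conditional expectation given the class. If $\|\psi\|=O(1)$, then $T\psi$ is $O(n^{-1/2})$-Lipschitz. The Poincaré inequality gives $\|(I-\mathcal E)T\|=O(1)$, and the hypothesis on means gives $\|\mathcal ET\mathcal E\|=O(1)$. By symmetry, $\|T\|=O(1)$.

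The class means of $T\psi$ are therefore $O(n^{-1/2})$. The Poincaré inequality implies exponential concentration of Lipschitz functions, so $|T\psi|\le n^{-1/4}$ off a negligible set. Condition on $x_2$ and take $\psi=Bk_{x_2}$.

For Lemma 2, consider $\mathcal A=d+T+\ell+\ell^*$ on $\bigoplus_{m\ge1}L^2(\nu^{\otimes m})$. Here $d$ and $T$ act on the first variable, and
$$(\ell u)(y_0,y_1,\dots,y_m)=k(y_0,y_1)u(y_1,\dots,y_m).$$
Then $\|\mathcal A\|\le4b$. Let $M(z)$ be the compression of $(\mathcal A-z)^{-1}$ to $m=1$. The compression of $\mathcal A$ to $m\ge2$ is $\mathcal A\otimes I$, with the identity acting on the last variable. The Schur complement formula therefore gives $M^{-1}=d+T-z-\mathcal S[M]$.

The same formula shows that $g(z)(x)$ is the corner entry of the resolvent of
$$\begin{pmatrix}d(x)&k_x^*\\k_x&\mathcal A\end{pmatrix},$$
whose norm is at most $5b$. The spectral theorem gives both representations. Two solutions satisfy $M_1-M_2=M_1\mathcal S[M_1-M_2]M_2$. They thus agree for $\operatorname{Im}z>b$, and everywhere by analyticity. ∎

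### 5.2. Proof of Theorem 1

The proof also covers the matrix formed from $n-1$ points with the same $k$ and $d$. We will use this in Section 5.3.

Attach an independent uniform sign $\xi$ to each point. Then $T$ becomes $T\oplus0$ and $M$ becomes $M\oplus g$, and the hypotheses persist.

*Step 1: an exact representation.* A configuration $Y$ is a finite multiset of points. Give configurations the measure $\pi=\sum_{m\ge0}\nu^{\otimes m}/m!$, which satisfies the Mecke identity
$$\int\sum_{y\in Z}F(y,Z-y)\,\pi(dZ)=\iint F(y,Y)\,\nu(dy)\pi(dY). \tag{11}$$
For now, form $K$ from a Poisson sample $\omega$, whose law is $\exp(-n)\pi$.

We use the Wiener–Itô isomorphism [24]. It is a unitary map $U$ from the square integrable functions of $\omega$ onto $L^2(\pi)$, with $U1=1_{Y=\emptyset}$. If $UF$ vanishes for all large $|Y|$, then for almost every $y$,
$$U[F(\cdot+y)](Y)=UF(Y)+UF(Y+y). \tag{12}$$

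For $u\in L^2(\nu\otimes\pi)$, write $u[Z]=(u(x,Z-x))_{x\in Z}$. Put $v(x,\cdot)=U^{-1}u(x,\cdot)$, and associate with $u$ the random vector $\tilde u=v[\omega]$. By (11),
$$\|u\|^2=\int\|u[Z]\|^2\pi(dZ)=\mathbb E\|\tilde u\|^2.$$
Define $\mathcal L$ by
$$(\mathcal Lu)(\cdot,Z)=\sum_{y\in Z}u[Z]_y\,k_y.$$
For a symmetric kernel $h$, let $X_h$ multiply each $u[Z]$ by the matrix $(h(x,y))_{x,y\in Z}$ with its diagonal set to zero.

If $u$ vanishes for large $|Y|$, we claim that
$$K\tilde u=\widetilde{\mathcal Ku},\qquad \mathcal K=d+T+\mathcal L+\mathcal L^*+X_k. \tag{13}$$
The left side is square integrable, by $\|K\|\le b|\omega|$, (11) and (12). For another such function $u'$, the off-diagonal part of $\mathbb E\,\tilde u'^TK\tilde u$ is
$$\iint k(x,y)\,\mathbb E[v'(x,\omega+y)v(y,\omega+x)]\,\nu(dx)\nu(dy).$$
By (12), the expectation equals
$$\int\big(u'(x,Y)+u'(x,Y+y)\big)\big(u(y,Y)+u(y,Y+x)\big)\,\pi(dY).$$
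By (11), the four products give $T$, $\mathcal L$, $\mathcal L^*$ and $X_k$. Such $u'$ are dense, which proves (13).

*Step 2: good configurations.* Choose an integer $q\le n$ with $q/\log n\to\infty$ and $q\epsilon\to0$. Write $h_B(x,y)=\langle k_x,Bk_y\rangle$.

Call a pair *bad* if one of $|k|,|h_I|,|h_M|,|h_{MwM}|$ exceeds $C\epsilon$ there. For large $C$, bad pairs have negligible probability $\beta$. Call a point bad if it is exceptional in (4), or if its bad partners have probability above $\sqrt\beta$. Bad points form a negligible set.

A configuration is *good* if it has at most $q$ points, no bad point and no bad pair. Subconfigurations of good configurations are good. Uniformly over good $Y$ with $|Y|<q$,
$$\nu\{x:Y+x\text{ is not good}\}\ \text{ is negligible}. \tag{14}$$

Let $\chi$ and $\Pi$ multiply $u(x,Y)$ by the indicators that $Y+x$ and $Y$, respectively, are good. Then $\chi\le\Pi$ and $\chi$ commutes with $X_h$. Also,
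$$\mathcal L_0:=\mathcal L\chi=\Pi\mathcal L.$$
For $B$ acting on the variable $x$, the definition of $\mathcal L$ gives
$$\mathcal L_0^*B\mathcal L_0=\chi\,\mathcal S[B]+\chi X_{h_B}. \tag{15}$$
For $B\in\{I,M,MwM\}$, the last term has norm at most $Cq\epsilon=o(1)$. The same holds for $\chi X_k$. In particular, $\|\mathcal L_0\|=O(1)$.

*Step 3: factorization.* Let $\bar w$ be a constant bound for $w$. By (4) and (15),
$$(M\mathcal L_0)^*w(M\mathcal L_0)\le w-1+o(1)\le\Big(1-\frac1{2\bar w}\Big)w.$$
Thus $M\mathcal L_0$ is a strict contraction in the norm weighted by $w$, and $\|(I+M\mathcal L_0)^{-1}\|\le4\bar w^{3/2}$.

For $|\rho'-\rho|\le c$, define
$$H=\frac1g+T+\mathcal L_0+\mathcal L_0^*+\chi\Big(d-\rho'-\frac1g+X_k\Big).$$
Again by (4) and (15),
$$H=(I+M\mathcal L_0)^*M^{-1}(I+M\mathcal L_0)+(\rho-\rho')\chi+o(1).$$
Hence $\|H^{-1}\|=O(1)$ if $c$ is small in terms of $\bar w$ and the bound for $\|M\|$.

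*Step 4: the truncation error.* Let $u_0(x,Y)=\xi(x)1_{Y=\emptyset}$, so that $\tilde u_0=\boldsymbol\xi$ and $\|u_0\|^2=n$. Put $u=H^{-1}u_0$. Since $H$ commutes with $\Pi$, we have $u=\Pi u$. Thus $\mathcal L^*u=\mathcal L_0^*u$, and
$$r:=(\mathcal K-\rho')u-u_0=\Big(d-\rho'-\frac1g+X_k+\mathcal L\Big)(1-\chi)u.$$
As $u$ is supported on $|Y|\le q$, this gives $\|r\|\le Cq\|(1-\chi)u\|$. We show that the last norm is negligible.

For $|Y|=q$ we use a Combes–Thomas argument. On the range of $\Pi$, conjugating $H$ by $\exp(\theta|Y|)$ changes only $\mathcal L_0$ and $\mathcal L_0^*$, by $O(\theta)$. For small fixed $\theta>0$ the inverse remains bounded. Hence $\|1_{|Y|=q}u\|\le C\sqrt n\exp(-\theta q)$, which is negligible.

For $|Y|<q$, multiply $Hu=u_0$ by $1-\chi$. Since $\mathcal L_0^*=\chi\mathcal L^*$, we get
$$(1-\chi)u=g\,(1-\chi)(u_0-Tu-\mathcal L_0u).$$
The last bracket vanishes unless $Y$ is good. Its absolute value is at most
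$$1_{Y=\emptyset}+b\|u(\cdot,Y)\|+b\sqrt q\,\|u[Y]\|.$$
This bound does not depend on $x$, and its square has $\pi$-integral $O(nq)$. By (14), this part is negligible too.

*Step 5: conclusion.* We have shown that $(K-\rho')\tilde u=\boldsymbol\xi+\tilde r$, where $\mathbb E\|\tilde u\|^2=O(n)$ and $\mathbb E\|\tilde r\|^2$ is negligible, uniformly in $\rho'$. Let $P_\eta$ be the spectral projector of $K$ on $[\rho'-\eta,\rho'+\eta]$. Averaging over the signs gives
$$\mathbb E\operatorname{tr}P_\eta=\mathbb E\|P_\eta\boldsymbol\xi\|^2\le Cn\eta^2+2\|r\|^2.$$
Cover $[\rho-c,\rho+c]$ by $O(1/\eta)$ such intervals, with $\eta=n^{-D}$ and $D$ arbitrary. The expected number of eigenvalues in this interval is negligible. Conditioning on $|\omega|=n$ or $|\omega|=n-1$ costs a factor $O(\sqrt n)$. This proves the first assertion.

A finite net now excludes eigenvalues in $[-6b,6b]$ at distance at least $\delta$ from $\Sigma$. For $0<\theta\le1$, the model $\theta K$ satisfies Assumption 1 uniformly. By Lemma 2 and the first assertion, w.o.p. it has no eigenvalue within $c$ of $\pm6b$. Since $\|K\|\le nb$, a union bound over $O(n)$ values of $\theta$ gives $\|K\|\le6b$ w.o.p. ∎

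### 5.3. Proof of Theorem 2

We deduce the resolvent estimate from Theorem 1 by perturbing the kernel.

**Lemma 3.** *If $\phi$ is flat and $\theta$ is bounded, then $k^\theta=k+\theta\,\phi\otimes\phi$ satisfies Assumption 1. If $|1+\theta\langle\phi,M\phi\rangle|$ is bounded below, a stable solution for $k$ is also stable for $k^\theta$, with*
$$M^\theta=M-\frac{\theta\,(M\phi)(M\phi)^*}{1+\theta\langle\phi,M\phi\rangle}.$$

*Proof.* We have $k^\theta_x=k_x+\theta\phi(x)\phi$. Hence $\langle k_x,Bk_y\rangle$ changes by three products of two flat functions, uniformly in $B$. This gives Assumption 1. Since $\phi$ and $TM\phi$ are flat, both $\|k_x^\theta-k_x\|$ and $\|M^\theta k_x^\theta-Mk_x\|$ are $o(1)$ off a negligible set. So (4) persists. ∎

By polarization, take $\psi=\phi$ in (5). Put $m=\langle\phi,M\phi\rangle$ and $\hat m=\boldsymbol\phi^TQ\boldsymbol\phi$, and fix $\delta>0$. If $\|\phi\|\le\delta$, both numbers are $O(\delta^2)$ w.o.p. Otherwise, (2) and $\|K\|=O(1)$ give $\|Q\boldsymbol\phi\|\ge c\delta$.

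Fix $a\ne0$. Whenever $|a-m|\ge\delta$, apply Lemma 3 with $\theta=-1/a$. Then
$$M^\theta=M+\frac{(M\phi)(M\phi)^*}{a-m}$$
has a bound independent of $a$. The diagonal of $\boldsymbol\phi\boldsymbol\phi^T$ is $o(1)$. Theorem 1 therefore shows that w.o.p.
$$\Big(K-\rho-\frac{\boldsymbol\phi\boldsymbol\phi^T}{a}\Big)^{-1}=Q+\frac{Q\boldsymbol\phi\boldsymbol\phi^TQ}{a-\hat m}$$
has norm at most $C_\delta$, independently of $a$. Consequently $|a-\hat m|\ge c_\delta$.

Apply this to a finite net, avoiding zero and of mesh below $\min(c_\delta,\delta)$, in a fixed interval that contains $\hat m$ w.o.p. The net point nearest to $\hat m$ must lie within $\delta$ of $m$. Thus $|\hat m-m|\le2\delta$, proving the first part of (5).

The same argument applies to $n-1$ points. Condition on $x_i$ and take $\phi=k_{x_i}$. The Schur complement formula gives
$$1/Q_{ii}=d(x_i)-\rho-\mathcal S[M](x_i)+o(1)=1/g(x_i)+o(1)\quad\text{w.o.p.}$$
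A union bound proves the second part of (5).

Finally, (5) applied to the exact solution proves (6) for $F(\lambda)=1/(\lambda-\rho)$ with fixed $\rho>7b$. These functions span a dense subspace of $C[-6b,6b]$. Uniformly bounded Lipschitz families are precompact there, so (6) follows. ∎

### 5.4. Proof of Theorem 3

We enlarge the sample while moving the diagonal so that the gap stays open. Extend the sample to an infinite independent sequence. For $N\ge n$, let $K_N$ be formed from the first $N$ points with kernel $(n/N)k$ and diagonal
$$d_N=\rho+\frac1g+\frac nN\Big(d-\rho-\frac1g\Big).$$
Then $K_n=K$. The population operator of $K_N$ is still $T$, while $\mathcal S$ and the row correlations are multiplied by $n/N$.

Assumption 1 holds with $N$ in place of $n$, and $(g,w)$ remains stable, uniformly in $N\ge n$. For $N\le n^2$ this follows from the hypotheses. For $N>n^2$ it follows from $n/N\le N^{-1/2}$, with no exceptional sets. Theorems 1 and 2 thus fail for $K_N$ with probability $O(N^{-D})$ for every $D$. Summing over $N$, we find that w.o.p., for all $N\ge n$,
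$$\|K_N\|+\|(K_N-\rho)^{-1}\|\le C,\qquad \operatorname{sign}\big[(K_N-\rho)^{-1}\big]_{NN}=\operatorname{sign}g(x_N).$$

Let $n_+$ count positive eigenvalues. The upper left $N\times N$ block of $K_{N+1}-\rho$ differs from $K_N-\rho$ by $O(1/N)$ in norm, so the two have the same inertia. The Schur complement of that block has the sign of $g(x_{N+1})$. Therefore
$$\iota=n_+(K_N-\rho)-\#\{i\le N:g(x_i)>0\}$$
does not depend on $N$.

To compute $\iota$, fix $n$ and let $N\to\infty$. Choose a finite partition, a step function $\bar g$ and a symmetric step kernel $\bar k$, with operator $\bar T$, such that
$$\sup|1/g-1/\bar g|+\|T-\bar T\|_{HS}<\eta,\qquad 3\eta\max(\|M\|,\sup|g|)<1.$$
Then $g$ and $\bar g$ have the same sign, and linear interpolation shows that $\operatorname{sf}(\bar g,\bar T)=\operatorname{sf}(g,T)$. Put
$$B_N=\operatorname{diag}(1/\bar g(x_i))+\frac nN\big(\bar k(x_i,x_j)\big)_{i,j\le N}.$$
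The strong law for U-statistics, applied to $(k-\bar k)^2$, gives $\limsup_N\|K_N-\rho-B_N\|<\eta$ almost surely.

Let $\mathcal V$ be the space of step functions. On vectors constant on each cell, $B_N$ converges to the restriction of $1/\bar g+\bar T$ to $\mathcal V$. On their orthogonal complement, it acts as $1/\bar g$. For large $N$ its eigenvalues therefore exceed $\eta$ in modulus, so $B_N$ and $K_N-\rho$ have the same inertia. It follows that
$$\iota=n_+\big((1/\bar g+\bar T)|_{\mathcal V}\big)-n_+\big((1/\bar g)|_{\mathcal V}\big)=\operatorname{sf}(\bar g,\bar T).\qquad∎$$

### 5.5. Proof of Corollary 1

By Lemma 3, $k^0$ satisfies Assumption 1. Write $M=(1/g+T^0)^{-1}$. Equation (7) gives $\psi=-t\langle\phi,\psi\rangle M\phi$. Hence $\|M\phi\|\ge c$ and $1+t\langle\phi,M\phi\rangle=0$.

Put $v=(K^0-\rho)^{-1}\boldsymbol\phi$. Since $K=K^0+t\boldsymbol\phi\boldsymbol\phi^T+o(1)$, Theorem 2 gives
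$$\|(K-\rho)v\|=o(1),\qquad \boldsymbol h^Tv=\langle h,M\phi\rangle+o(1).$$

To find $\|v\|$, fix a small $\eta>0$ and put $1/g_\eta=1/g-\eta w$. The associated operator is $M_\eta=M+\eta MwM+O(\eta^2)$. By tightness, $(g_\eta,2w)$ is stable at $\rho+\eta$ for the diagonal
$$d+\mathcal S^0[M_\eta-M-\eta MwM]=d+O(\eta^2).$$
Theorem 2 now yields
$$\boldsymbol\phi^T(K^0-\rho-\eta)^{-1}\boldsymbol\phi=\langle\phi,M_\eta\phi\rangle+O(\eta^2)+o(1).$$
Subtract the relation at $\eta=0$ and divide by $\eta$. As $\eta$ is arbitrary,
$$\|v\|^2=\langle M\phi,wM\phi\rangle+o(1).$$

By Theorem 1 and interlacing, $K$ has at most one eigenvalue in a fixed neighborhood of $\rho$. The approximate eigenvector $v$ shows that there is one, equal to $\rho+o(1)$, and that $u=\pm v/\|v\|+o(1)$. ∎

### 5.6. Proof of Theorem 4

For $j\ge2$ and $s\ge t-\delta_0/2$, put
$$\kappa_j=\mathcal S^0[(T^0)^{j-2}],\qquad d_s=\mathcal S^0[M_s]=-\sum_{j\ge2}s^{1-j}\kappa_j.$$
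The series converges geometrically, uniformly in $s$ and $x$. We use the same symbols for the diagonal matrices of sampled values.

For $s\ge t$ in a bounded range, (9) shows that $(-1/s,w_s)$ is a tight stable solution for $(k^0,d_s)$ at $\rho=s$. For $s$ slightly below $t$, the pair $(-1/s,2w_t)$ is stable. Since $1+t\langle\phi,M_s\phi\rangle=1-t/s$, Lemma 3 makes these pairs stable for $(k,d_s)$ whenever $s$ stays away from $t$.

We first identify the matrices $D_m$. For every large fixed $s=1/\zeta$, Theorem 2 shows that the diagonal of
$$\Big(I-\zeta K+\sum_{j\ge2}\zeta^j\kappa_j\Big)^{-1}=I+\sum_{m\ge1}\zeta^m\bar W_m$$
is $I+o(1)$ in norm. W.o.p. this function is analytic and bounded in a fixed complex disc. By Montel's theorem and the identity theorem, each $\bar W_m$ has diagonal $o(1)$. These coefficients satisfy $\bar W_1=K$ and
$$K\bar W_{m-1}-\sum_{j=2}^{m-1}\kappa_j\bar W_{m-j}=\kappa_m+\bar W_m.$$
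Comparison with (8) gives, by induction, $W_m=\bar W_m+o(1)$ and $D_m=\kappa_m+o(1)$ in norm. Thus w.o.p.
$$\sup_{s\ge t-\delta_0/2}\|H_J(s)-(K+d_s)\|\le C\exp(-cJ)+o(1). \tag{16}$$

Fix a small $\eta>0$. For $s\ge t+\eta$, the operator $T-s$ is negative, so Theorems 1 and 3 give $\lambda_{\max}(K+d_s)\le s-c_\eta$. This holds simultaneously for all such $s$, by a finite net on a bounded range and the norm bound beyond it.

For $s=t-\eta$, the operator $T-s$ has one positive eigenvalue, so $\lambda_{\max}(K+d_s)\ge s+c_\eta$. By (16) and continuity, for large $J$ the root $\hat t$ exists and $|\hat t-t|<\eta$. Moreover,
$$\|H_J(\hat t)-(K+d_t)\|=O(\eta).$$

Apply Corollary 1 to $K+d_t$ with $\rho=t$, $g=-1/t$ and $\psi=\phi$. By Theorems 1 and 3, $K^0+d_t$ has no eigenvalue above $t-c$. The isolated eigenvalue of $K+d_t$ is therefore its largest, with a gap independent of $\eta$. Its eigenvector is within $O(\eta)$ of $\pm\hat u$ by the Davis–Kahan inequality. Choosing $\eta$ small completes the proof. ∎

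## 6. CONCLUSIONS

The description of isolated eigenvalues and eigenvectors obtained in [5] for Gaussian mixtures is an instance of a general law. Under Assumption 1, the data and the kernel affect the spectrum to first order only through system (3). The system quantifies the loss of alignment caused by sampling, and it reveals a distortion that a computable diagonal correction removes. We have not determined rates of convergence, the behavior exactly at a threshold, or the distribution of individual eigenvector entries. The last is needed to turn the alignments into misclassification probabilities.
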